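# Cost-sensitive Boosting with Merely Improving Weak Learners and its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lozano and Abe analyze cost-sensitive boosting with p-norm losses under the assumption that the weak learner beats the current ensemble, by however little. We show that this assumption does not make their algorithm converge to the optimum, and we bound the number of calls that any booster needs under it. Consider single-label base classifiers of Littlestone dimension $d$, costs in $[0,1]$ and a fixed number of labels. A randomized booster that knows the VC dimension reaches expected excess training loss $\epsilon$ with $O(d\log(1/\epsilon))$ expected calls for $p=1$, and $O(d\log(1/\epsilon)/\epsilon)$ for fixed $p\ge2$, whatever the sample size. For small $\epsilon$ these bounds are optimal up to factors $\log(d+1)$ and $\log^2(1/\epsilon)$ respectively, the latter when $d\ge2\log_2(1/\epsilon)$. On large samples, deterministic boosters need $2^{d+1}-2$ calls in the worst case. For $p>1$, boosters restricted to gradient weights can be forced to enumerate the whole class.

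## 1 Introduction

Boosting builds an accurate classifier from a learner of which little is asked. The classical requirement is a fixed advantage over random guessing [5]. In cost-sensitive classification, where the price of an error depends on the example and on the label, it is natural to compare the learner with the ensemble built so far [1, 11, 12]. Lozano and Abe [11, Theorem 4.1] adopt an extreme form of this requirement. They state that gradient boosting of a p-norm cost functional converges to the global minimum provided that each new hypothesis does at least as well as the current ensemble. No lower bound is placed on the gain, and their convergence rate [11, Theorem 4.2] needs a nearly optimal learner instead.

In integer programming, a routine that returns some better solution whenever one exists is called an augmentation oracle. Bit scaling [14] and geometric scaling [9, 13] use it to minimize an integer objective $c$ over a subset of $\{0,1\}^n$ with $O(n\log(2+\|c\|_\infty))$ calls. The worst case of geometric scaling is studied in [4]. Braun, Pokutta and Zink [2] combine augmentation with the Frank–Wolfe method, at a cost per step proportional to the $\ell_1$-diameter. On $m$ examples this gives order $m/\epsilon$ calls for a smooth loss. These are the best published bounds that we know of. They grow linearly with the sample size, even for decision stumps.

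In this paper, we show that the sample size can be replaced by the Littlestone dimension $d$ of the base class, which is at most the logarithm of the number of hypotheses. Our method fixes coordinates at random until a single hypothesis is left. It then frees them one at a time, using each freed coordinate to turn the learner into a threshold test. This solves any 0/1 linear program with $O(d\log(2+\|c\|_1/d))$ expected augmentation calls. The order of this bound never exceeds that of the scaling methods, and it can be exponentially smaller. Our lower bounds, summarized in Table 1, show how little room is left.

| Booster | Setting | Calls sufficient | Calls necessary |
|---|---|---|---|
| Gradient weights | $p>1$, $\epsilon<1/2$, $d\ge2$, $m$ even | – | $\sum_{i<d}\binom{m/2}{i}$ |
| Deterministic | fixed $\epsilon<1/2$, $m\ge2^{d+3}$ | $2^{d+1}+O(d\log m)$ | $2^{d+1}-2$ |
| Randomized | $p=1$, small $\epsilon$ | $O(d\log\frac1\epsilon)$ | $\Omega\big(d+\frac{d\log(1/\epsilon)}{\log(d+1)}\big)$ |
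| Randomized | $p\ge2$, small $\epsilon$, $d\ge2\log_2\frac1\epsilon$ | $O(\frac d\epsilon\log\frac1\epsilon)$ | $\Omega\big(\frac{d}{\epsilon\log(1/\epsilon)}\big)$ |

Table 1: Worst-case number of calls for excess loss $\epsilon$, with two labels and fixed $p$. The upper bounds are for $p=1$ or $p\ge2$. The randomized ones hold in expectation and assume that the VC dimension is known.

Several ingredients are borrowed. The fixed coordinates form a teaching set [7], and the bound on their number uses Littlestone's splitting property [10]. Removing constraints one at a time comes from randomized linear programming [15], where improvement oracles also appear [6]. The outer loop and the sparsity argument in Theorem 5.3 are standard for the Frank–Wolfe method [8].

## 2 Preliminaries

Let $X$ be a sample of $m$ examples and $Y$ a set of $k\ge2$ labels. The costs $C_{x,y}$ lie in $[0,1]$, and every example has a label of cost zero. The base class $\mathcal F$ consists of at least two functional hypotheses $f:X\to Y$. We identify $f$ with the vector $f(y|x)=I(f(x)=y)$ in $\{0,1\}^{X\times Y}$. An *ensemble* is a member $H$ of the convex hull $\mathcal H$ of $\mathcal F$. Its loss is

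$$L(H)=\frac1m\sum_{x,y}C_{x,y}H(y|x)^p,$$

and its *excess* is $L(H)-\min_{\mathcal H}L$. The gradient of $L$ is $p/m$ times the vector of *gradient weights*

$$w_{x,y}=H(y|x)^{p-1}C_{x,y},\tag{1}$$

with $w=C$ when $p=1$. With two labels and unit costs, we write an ensemble as its vector $u\in[0,1]^m$ of error probabilities, so that $L=\frac1m\sum_xu_x^p$.

An *improving learner* receives weights $w\ge0$ and an ensemble $H$. It returns some $f\in\mathcal F$ with $\langle w,f\rangle<\langle w,H\rangle$ if one exists, and it reports failure otherwise. Its choice may be adversarial and may depend on all previous calls. This is the assumption of [11, Theorem 4.1], with a strict gain required whenever one is possible.

A *booster* is given the sample and one hypothesis $f_0\in\mathcal F$. It chooses both arguments of each call. The ensembles that it submits or outputs must be mixtures of $f_0$ and of hypotheses already returned. We count calls, not running time.

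Part of the analysis applies to any $\mathcal G\subseteq\{0,1\}^n$. An *improvement oracle* for $\mathcal G$ receives an affine function $W$ and a known member $h$, and returns a member $f$ with $W(f)<W(h)$ if there is one. Adding a constant to all the weights of one example changes no comparison. Hence an improving learner is an improvement oracle for $\mathcal F$, and for each projection of $\mathcal F$ onto a set of coordinates.

The *Littlestone dimension* of $\mathcal G$ is the largest depth of a complete binary tree, with coordinates at its internal nodes, such that the bits along every path agree with some member of $\mathcal G$. We write $d$ for this dimension and $v$ for the VC dimension. We use the following facts [10].

- We have $v\le d\le\log_2|\mathcal G|$, and $d=0$ only for a singleton.
- If a coordinate splits $\mathcal G$ into two nonempty parts, one of them has Littlestone dimension at most $d-1$.
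- The number $d$ is the optimal deterministic mistake bound for predicting the coordinates of an unknown member online. In particular, it is subadditive under products.

## 3 Methodology

### 3.1 Why Gradient Weights Do Not Suffice

The method $L_p$-CSB-A of [11] starts from the uniform ensemble $H_0$. In round $t$ it submits $H_{t-1}$ with the weights of Eq. 1, receives $f_t$, and sets $H_t=(1-\alpha_t)H_{t-1}+\alpha_tf_t$ with $\alpha_t\in[0,1)$.

**Proposition 3.1.** *Let $p>1$. There are a sample of three examples and an improving learner for which every call of $L_p$-CSB-A succeeds, yet every $H_t$ has excess at least $2^{1-p}/3$.*

*Proof.* Take two labels, unit costs and the error vectors $(0,0,0)$, $(1,1,1)$, $a=(0,0,1)$ and $b=(0,1,0)$. The minimum loss is zero. The learner returns $a$ or $b$ whenever one of them is an improvement.

Suppose that it has done so up to round $t$. Then $H_t=(\lambda,u,1-u)$ with $\lambda>0$, so $L(H_t)>L(\frac{a+b}2)=2^{1-p}/3$. By convexity, $\langle\nabla L(H_t),\frac{a+b}2-H_t\rangle<0$. Thus $a$ or $b$ is again an improvement. □

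For $p\ge2$, the step rule in [11, Eq. 10] stays below 1 on this sample. Indeed, it minimizes a quadratic upper bound on $L$, so it never increases $L$. It could reach 1 only if $L(f_t)\le L(H_{t-1})$, whereas $L(f_t)=1/3>L(H_0)$. Hence [11, Theorem 4.1] is false as stated. Theorem 5.1 shows that reoptimizing the whole mixture in each round is no efficient remedy, so we change the weights.

### 3.2 Turning Improvements into Threshold Tests

Let $\mathcal G\subseteq\{0,1\}^n$ and $c\in\mathbb Z^n$. Let $V\ge1$ be a known upper bound on $\max_{\mathcal G}\langle c,f\rangle-\min_{\mathcal G}\langle c,f\rangle$.

A *pin* $(e,b)$ is the constraint $f_e=b$. The indicator that $f$ violates a pin is an affine function of $f$. Given a list of pins, let $\nu_i(f)$ be this indicator for the $i$-th pin. Let $\mathcal G_i$ be the set of members that satisfy the first $i$ pins, and let $\mu_i=\min_{\mathcal G_i}\langle c,f\rangle$. The next proposition *releases* one pin.

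**Proposition 3.2.** *Given a minimizer $h$ of $c$ over $\mathcal G_i$, a minimizer over $\mathcal G_{i-1}$ can be found with at most $3+2\log_2(1+\Delta)$ calls, where $\Delta=\mu_i-\mu_{i-1}$.*

*Proof.* For an integer $\tau\ge0$, call the oracle at $h$ with

$$W_\tau(f)=\langle c,f\rangle+\tau\,\nu_i(f)+V\sum_{l<i}\nu_l(f).$$

We have $W_\tau(h)=\mu_i$. A member outside $\mathcal G_{i-1}$ is not an improvement, by the choice of $V$. A member of $\mathcal G_i$ is not an improvement either, because $h$ is optimal there. The improvements are therefore the members of $\mathcal G_{i-1}\setminus\mathcal G_i$ with $\langle c,f\rangle<\mu_i-\tau$. So the call succeeds exactly when $\tau<\Delta$.

Try $\tau=0,1,3,7,\dots$ until a call fails, and then bisect. This determines $\Delta$ with at most $1+2\lceil\log_2(1+\Delta)\rceil$ calls. If $\Delta=0$, keep $h$. Otherwise the search includes a successful call with $\tau=\Delta-1$. Its answer lies in $\mathcal G_{i-1}$ and has value below $\mu_{i-1}+1$, so it is a minimizer by integrality. □

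### 3.3 Learning Methods

#### 3.3.1 Isolating a Hypothesis

A list of pins *isolates* $h$ if $h$ is the only member of $\mathcal G$ that satisfies it. Then $h$ minimizes every objective under these pins, which gives Proposition 3.2 a starting point. Figure 1 finds a short isolating list without knowing $\mathcal G$ or $d$.

> **Input:** an improvement oracle for $\mathcal G\subseteq\{0,1\}^n$ and a member $h$.
>
> 1. Start with an empty list of pins.
> 2. **Repeat**
>    - (a) Call the oracle at $h$ with $W(f)=(n+1)\sum_l\nu_l(f)-\|f-h\|_1$.
>    - (b) If the call fails, return $h$ and the list.
>    - (c) Otherwise let $f$ be the answer, and choose $e$ with $f_e\ne h_e$.
>    - (d) With probability $1/2$ replace $h$ by $f$. Then append the pin $(e,h_e)$.

Figure 1: Method *Isolate*.

**Proposition 3.3.** *Isolate returns a member and a list of $D$ pins isolating it, after $D+1$ calls, where $\mathrm E[D]\le2d$. A deterministic variant achieves $D\le d$ with at most $2^{d+1}-1$ calls.*

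*Proof.* The current $h$ satisfies all pins, so $W(h)=0$. A member that violates a pin has $W\ge1$. The call therefore succeeds exactly when another member satisfies all pins. This proves correctness.

After a success, $e$ splits the members that satisfy the pins into two nonempty parts. Neither has larger Littlestone dimension than their union, and one has smaller dimension. The coin is tossed after $e$ is chosen, so the dimension drops with conditional probability at least $1/2$. The next call fails once the dimension is zero. Hence $\mathrm E[D]\le2d$.

The deterministic variant explores both outcomes of every coin, breadth first, and stops at the first failure. If all $2^{d+1}-1$ calls at depths $0,\dots,d$ succeeded, their coordinates would form a tree witnessing Littlestone dimension $d+1$. □

#### 3.3.2 $L_p$-Boosting by Isolation and Release

The isolating list does not depend on the objective, so one list serves all boosting rounds. Throughout, we put

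$$\delta=\frac{\epsilon}{2p},\qquad R=1\ \text{ if }p=1,\qquad R=\lceil8p^2/\epsilon\rceil\ \text{ if }p\ge2.$$

The resulting method is shown in Figure 2.

> **Input:** the sample, an improving learner, $f_0\in\mathcal F$ and $\epsilon\in(0,1)$.
>
> 1. Run Isolate on $\mathcal F$, and set $H_0=f_0$.
> 2. **For** $t:=1$ to $R$ **Do**
>    - (a) Let $w$ be the gradient weights at $H_{t-1}$.
>    - (b) Set $c_{x,y}=\lfloor w_{x,y}/\delta\rfloor$ and $V=m/\delta$.
>    - (c) Starting from the isolated hypothesis, release the pins from last to first by Proposition 3.2. Call the result $f_t$.
>    - (d) Set $H_t=(1-\alpha_t)H_{t-1}+\alpha_tf_t$ with $\alpha_t=2/(t+1)$.
> 3. Return $H_R$.

Figure 2: Method $L_p$-*IR (Isolation and Release)*.

## 4 Convergence Analysis

We begin with a single linear problem.

**Theorem 4.1.** *Let $\mathcal G\subseteq\{0,1\}^n$ have Littlestone dimension $d\ge1$, and let $c\in\mathbb Z^n$ have range at most $V$ on $\mathcal G$. Given one member and an improvement oracle, isolation followed by release finds an exact minimizer of $c$. The expected number of calls is at most*

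$$1+8d+4d\log_2\Big(1+\frac V{2d}\Big).$$

*Proof.* The increments $\mu_i-\mu_{i-1}$ are nonnegative and sum to at most $V$. By Proposition 3.2 and concavity of the logarithm, releasing $D$ pins takes at most

$$3D+2D\log_2(1+V/D)\tag{2}$$

calls. This expression is increasing and concave in $D$. Add the $D+1$ calls of Isolate, and apply Jensen's inequality with $\mathrm E[D]\le2d$. □

We may always take $V=\|c\|_1$. Since $d\le n$, the bound is $O(n\log(2+\|c\|_\infty))$. For polynomially many feasible points and polynomially bounded $c$, it is $O(\log^2n)$.

**Theorem 4.2.** *Let $p=1$ or $p\ge2$, and let $0<\epsilon<1$.*

*(i) $L_p$-IR always returns an ensemble of excess at most $\epsilon$, and makes $O(Rd\log(2pm/\epsilon))$ calls in expectation. With deterministic isolation it makes at most $2^{d+1}+O(Rd\log(2pm/\epsilon))$ calls.*

*(ii) If $v$ is known, a variant has expected excess at most $\epsilon$ and makes $O(R\Lambda\min\{d,v\Lambda\})$ calls in expectation, where $\Lambda=\log_2(2pk/\epsilon)$.*

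*Proof.* (i) Each hypothesis has exactly $m$ ones, so $0\le\langle w,f\rangle-\delta\langle c,f\rangle\le\delta m$. As $f_t$ minimizes $c$,

$$\frac1m\Big(\langle w,f_t\rangle-\min_{f\in\mathcal F}\langle w,f\rangle\Big)\le\delta.\tag{3}$$

For $p=1$ this bounds the excess of $H_1=f_1$.

Let $p\ge2$, and let $E_t$ be the excess of $H_t$. The second derivative of $u^p$ is at most $p^2$ on $[0,1]$, and two probability vectors have squared distance at most 2. Taylor's theorem, Eq. 3 and convexity give

$$E_t\le(1-\alpha_t)E_{t-1}+\alpha_tp\delta+\alpha_t^2p^2.$$

Multiplying by $t(t+1)$ yields $t(t+1)E_t\le t(t-1)E_{t-1}+2tp\delta+4p^2$. Summing over $t$, we obtain $E_R\le p\delta+4p^2/(R+1)\le\epsilon$. The number of calls follows from Proposition 3.3 and Eq. 2.

(ii) We replace rounding by cost-proportionate sampling, as in [17]. In each round, draw $s$ pairs $(x,y)$ independently with probabilities proportional to $w$, and let $c$ count the draws. (If $w=0$, take $f_t=f_0$.) The VC uniform convergence theorem [16, Chapter 8] states that, for a universal $K\ge1$,

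$$\mathrm E\max_{f\in\mathcal F}\Big|\frac{\langle c,f\rangle}s-\frac{\langle w,f\rangle}{\|w\|_1}\Big|\le K\sqrt{v/s}.$$

Since $\|w\|_1\le mk$, the choice $s=\lceil4K^2k^2v/\delta^2\rceil$ makes Eq. 3 hold in conditional expectation for any minimizer $f_t$ of $c$. The recursion above then holds in expectation.

To find $f_t$, apply Theorem 4.1 with $V=s$ to the projection of $\mathcal F$ onto the sampled pairs. By Sauer's lemma this projection has at most $(es/v)^v$ members. Its Littlestone dimension is thus at most $d'=\min\{d,v\log_2(es/v)\}$. As $d'\ge v$ and $\log(s/v)=O(\Lambda)$, a round costs $O(d'\Lambda)$ expected calls. □

Pins may ask the learner to reproduce a wrong label, whereas the weights of Eq. 1 never penalize a label of cost zero. The next theorem retains that property at the price of further logarithms.

**Theorem 4.3.** *In Theorem 4.1, suppose that $c\ge0$, $n\ge2$ and $|\mathcal G|=N$. A minimizer can be found with $O(\log N\,\log n\,\log(nV))$ expected calls, all with nonnegative coefficients. Consequently, for $p=1$ or $p\ge2$, excess $\epsilon$ can be reached with*

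$$O\big(Rv\log^2(mk)\log(pmk/\epsilon)\big)$$

*expected calls whose weights vanish on every label of cost zero.*

*Proof.* We view members as subsets of the coordinates.

*First stage.* We find a member that is minimal under inclusion. For the current member $h$, let $U$ be the set of $e\in h$ that are missing from some member contained in $h$.

For $S\subseteq h$, call the oracle at $h$ with coefficients 1 on $S$, 0 on $h\setminus S$, and $n+1$ outside $h$. The call succeeds exactly when $S$ meets $U$. Order $h$ at random and bisect over prefixes. With $O(\log n)$ calls, this either shows that $U$ is empty, or finds a uniformly random $e\in U$ and a member contained in $h\setminus\{e\}$. In the second case we replace $h$ by that member and repeat. The new set $U$ lies in the old one and in the new $h$.

Consider $\ell=\lceil\log_2N\rceil+1$ consecutive steps, and suppose that $U$ keeps at least half its size. Let $f$ be the member held at the end. In each of these steps, $|U\cap f|\ge|U|/2$ and $e\notin f$. For a fixed $f$, this has probability at most $2^{-\ell}$. By a union bound, $U$ halves within $\ell$ steps with probability at least $1/2$. Thus $O(\log N\log n)$ expected steps produce a minimal member $g$.

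*Second stage.* Let $e_1,\dots,e_r$ be a fresh random ordering of the coordinates outside $g$. The pins $(e_i,0)$ isolate $g$. For these pins, the calls of Proposition 3.2 have nonnegative coefficients.

Suppose that we hold a minimizer $h$ over $\mathcal G_j$, starting with $j=r$. For $i\le j$, the call at $h$ with $\langle c,f\rangle+V\sum_{l\le i}f_{e_l}$ succeeds exactly when $\mu_i<\mu_j$. Bisection finds the least $i$ with $\mu_i=\mu_j$. If $i=0$ we stop. Otherwise $h$ is a minimizer over $\mathcal G_i$, so we release pin $i$ and continue with $j=i-1$. This takes $O((Z+1)\log(nV))$ calls, where $Z$ is the number of $i$ with $\mu_i<\mu_{i+1}$.

To bound $Z$, let $A_i=\max_{f\in\mathcal G_i}|f\setminus g|$. A fixed $f$ belongs to $\mathcal G_i$ with probability at most $\exp(-i|f\setminus g|/r)$. A union bound and integration give $\mathrm E[A_i]\le r(1+\ln N)/i$ for $i\ge1$.

Given $e_1,\dots,e_i$, fix a minimizer over $\mathcal G_i$. We can have $\mu_i<\mu_{i+1}$ only if it contains $e_{i+1}$, which has conditional probability at most $A_i/(r-i)$. Therefore

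$$\mathrm E[Z]\le1+(1+\ln N)\sum_{i=1}^{r-1}\frac r{i(r-i)}=O(\log N\log n).$$

For the last claim, use this procedure in step 2(c) of Figure 2, on the projection of $\mathcal F$ onto the pairs of positive cost, and omit Isolate. The projection has at most $(mk+1)^v$ members by Sauer's lemma. □

## 5 Lower Bounds

We first consider boosters in which every call consists of an ensemble and its own gradient weights. This allows any step sizes, away steps and full reoptimization of the mixture. The construction is in the spirit of the exponential example for Wolfe's algorithm [3], but it uses 0/1 points and a freely chosen improvement.

**Theorem 5.1.** *Let $p>1$, $d\ge2$, $m=2n$ and $N=\sum_{i<d}\binom ni$. There are a class of $N+1$ hypotheses of Littlestone dimension at most $d$, with two labels and unit costs, and an improving learner with the following property. Any booster that uses only gradient weights and makes fewer than $N$ calls has excess at least $1/2$.*

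*Proof.* List the vectors in $\{0,1\}^n$ with fewer than $d$ ones in decreasing lexicographic order, as $g_1,\dots,g_N$. Hypothesis $t$ has error vector $g_t$ on the first $n$ examples and errs on all the others. We add one perfect hypothesis at the end of the list.

The class has mistake bound at most $d$: follow the perfect hypothesis until it errs, and then predict zero on the unseen coordinates of $g_t$. The initial hypothesis is the first in the list. The learner returns the first improvement in the list.

Let $\phi(u)=\sum_{i\le n}u_i^p$, and let $\rho_t$ be its minimum over the convex hull of $g_1,\dots,g_t$. We show by induction that $\rho_{t+1}<\rho_t$ for $t<N$. Let $u$ attain $\rho_t$. The vector $g_t$ has a positive coefficient in $u$, trivially if $t=1$ and because $\rho_t<\rho_{t-1}$ otherwise. Optimality then gives $\langle\nabla\phi(u),g_t\rangle=\langle\nabla\phi(u),u\rangle$.

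Let $i$ be the position of the last one in $g_t$, so that $u_i>0$. The vector $g_{t+1}$ agrees with $g_t$ before position $i$ and has a zero there. Erasing all coordinates after $i$ maps $\{g_1,\dots,g_t\}$ into itself. Hence the minimizer $u$ vanishes after position $i$, and so does $\nabla\phi(u)$, since $p>1$. It follows that

$$\langle\nabla\phi(u),g_{t+1}-u\rangle=-pu_i^{p-1}<0,$$

which proves $\rho_{t+1}<\rho_t$.

No mixture of the first $t$ hypotheses is therefore optimal among mixtures of the first $t+1$. By convexity, one of those $t+1$ hypotheses improves on it under its gradient weights. Each call thus advances at most one place in the list. After fewer than $N$ calls the perfect hypothesis is unknown, and every available ensemble has loss at least $1/2$. □

The remaining bounds allow arbitrary weights. The first shows that the term $2^{d+1}$ in Theorem 4.2 is necessary, including its constant.

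**Theorem 5.2.** *Let $p\ge1$, $1\le T\le2^{d+1}-3$ and $m\ge4T$. Every deterministic booster that makes at most $T$ calls has excess at least $1/2$ for some improving learner and some class with two labels and unit costs. The class has VC dimension at most 1 and Littlestone dimension at most $d$.*

*Proof.* Identify a hypothesis with the set of examples that it classifies correctly, and let $f_0=\emptyset$. Let $U$ be the set of examples that belong to no known hypothesis.

On a call $(w,H)$, let $h$ be a known hypothesis of least weight. If $h$ beats $H$, return it. Otherwise $\langle w,h\rangle=\langle w,H\rangle$. If some $x\in U$ has less weight on its correct label than on its wrong label, return $h\cup\{x\}$. If not, report failure. When the booster stops, let $\mathcal F$ consist of the known hypotheses and $f^*=U$.

At the time of any failure, every member of the final class is the union of a hypothesis known then and a subset of the set $U$ at that time. No such union is an improvement, so all failures are truthful.

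The class has at most $T+2<2^{d+1}$ members, so its Littlestone dimension is at most $d$. If two examples lie in a common hypothesis, then every hypothesis containing the one that left $U$ later contains the other. (Two examples that never left $U$ lie only in $f^*$.) Hence no pair is shattered.

Finally, the output has loss at least $1-T/m$, while $L(f^*)\le T/m$. □

For randomized boosters, we say that $T$ calls are *needed* if no booster limited to fewer calls reaches excess $\epsilon$ with probability at least $1/2$ on every instance.

**Theorem 5.3.** *For classes of Littlestone dimension at most $d$, the following hold even if the booster is told the Littlestone and VC dimensions.*

*(i) For $p\ge1$, two labels and $\epsilon\le1/2$, at least $d/2$ calls are needed.*

*(ii) For $p=1$, two labels and $\epsilon\le2^{-8}$, $\Omega(d\log(1/\epsilon)/\log(d+1))$ calls are needed.*

*(iii) For $p=2$, $\epsilon\le1/4$ and $k=\lceil1/\epsilon\rceil+1$ labels, at least $d/(4\epsilon)$ calls are needed.*

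*(iv) For fixed $p>1$, two labels, sufficiently small $\epsilon$ and $d\ge2\log_2(1/\epsilon)$, $\Omega(d/(\epsilon\log(1/\epsilon)))$ calls are needed.*

*Proof.* In each construction, the sample is divided into $G$ groups of equal size. A hypothesis independently chooses one of several numbered *options* on each group. All nonzero costs equal 1.

On a call $(w,H)$, the learner takes the first component $h$ of $H$ of least weight, and returns it if it beats $H$. Otherwise it finds the first group with an option strictly better than that of $h$. It changes $h$ on that group alone, to the lowest-numbered better option. If there is no such group, it reports failure. This is an improving learner, because the weight is a sum over groups. Each call reveals at most one new option.

(i) Take $G=d$ groups of one example, each with a wrong and a correct option, and let $f_0$ be wrong everywhere. After $T$ calls the excess is at least $1-T/d$.

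(ii) Let $G=d$ and $q=\lfloor\epsilon^{-1/2}\rfloor\ge16$. Each group consists of disjoint blocks of sizes $1,\dots,q$, so $m\le dq^2\le d/\epsilon$. Option $a\ge1$ is correct exactly on the block of size $a$. Option 0, used by $f_0$, is correct nowhere.

Draw $t$ uniformly from $\{1,\dots,q\}^d$, and let group $j$ offer options $0,\dots,t_j$. Each group has mistake bound 1 and VC dimension 1. Both dimensions of the class therefore equal $d$ for every $t$.

Fix the booster's random bits. Given a call, the lowest-numbered better option among $0,\dots,q$ in each group does not depend on $t$. So a call has at most $d+1$ possible answers, and $T$ calls lead to at most $(d+1)^T$ outputs.

Let $b_j\le t_j$ be the highest option that an output uses on group $j$. Its excess is at least $\sum_j(t_j-b_j)/m$. It can succeed only if $\sum_j(t_j-b_j)\le d$, which holds for at most $\binom{2d}d\le4^d$ vectors $t\ge b$. The probability of success is thus at most $(d+1)^T(4/q)^d$. For this to reach $1/2$ we need

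$$T\ge\frac{d\log_2(q/8)}{\log_2(d+1)}.$$

For the last two parts, let $\lambda_j$ be the distribution of options that the output uses on group $j$. The supports of the $\lambda_j$ have total size at most $G+T$. Two applications of the Cauchy–Schwarz inequality give

$$\frac1G\sum_j\|\lambda_j\|_2^2\ge\frac G{G+T}.\tag{4}$$

(iii) Take $G=d$ groups of one example. The options are the $k-1$ labels of cost 1, so each group has mistake bound 1. The loss is the left side of Eq. 4, and its minimum is $1/(k-1)\le\epsilon$. Success requires $d/(d+T)\le2\epsilon$, hence $T\ge d/(4\epsilon)$.

(iv) There are constants $0<a_p\le b_p$ such that, for $z\in[-1,1]$,

$$a_pz^2\le\Big(\frac{1+z}2\Big)^p-2^{-p}(1+pz)\le b_pz^2.$$

Indeed, the middle term divided by $z^2$ extends to a positive continuous function on $[-1,1]$.

Let $n$ be the least power of two with $n-1\ge b_p/\epsilon$. Each group has $n$ examples. Its options are the $n-1$ nonconstant rows of the Sylvester–Hadamard matrix, an entry $+1$ denoting an error. Take $G=\lfloor d/\log_2n\rfloor$, so that the class has at most $2^d$ members. For small $\epsilon$ we have $n\le\epsilon^{-2}$, whence $G\ge1$ and $G=\Omega(d/\log(1/\epsilon))$.

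The rows are orthogonal and have mean zero. Thus the average loss on group $j$ lies between $2^{-p}+a_p\|\lambda_j\|_2^2$ and $2^{-p}+b_p\|\lambda_j\|_2^2$. The uniform mixture has loss at most $2^{-p}+\epsilon$. By Eq. 4, success requires $a_pG/(G+T)\le2\epsilon$, that is, $T\ge G(a_p/(2\epsilon)-1)$. □

It matters that the learner is compared with an ensemble of the booster's choice. Suppose that it only had to beat the uniform guess whenever possible. With two labels and unit costs, take a classifier with $m/2$ errors, its $m$ modifications on one example, and the complements of all these. In $\pm1$ coordinates they form a symmetric set spanning $\mathbb R^m$. One of them therefore beats the uniform guess whenever any classifier does. The learner could withhold a perfect hypothesis forever, leaving a loss of at least $(1/2-1/m)^p$.

## 6 Concluding Remarks

The weak learning assumption of Lozano and Abe is sufficient for boosting, although their algorithm does not achieve this. For $p=1$ or $p\ge2$, a randomized booster can make up for arbitrarily small gains with a number of calls linear in the Littlestone dimension, up to logarithms. In the worst case, both the randomization and the departure from gradient weights are necessary for such a bound.

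Our methods rely on hypotheses being 0/1 vectors, and on the learner reporting failure only when no improvement exists. We have not treated upper bounds for $1<p<2$. The logarithmic gaps in Table 1 remain open, as does the question whether the extra logarithms in Theorem 4.3 are needed.
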